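# Non-Monotone DR-Submodular Maximization with the Optimal Ratio at the Frank-Wolfe Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous DR-submodular functions need not be convex or concave, yet they can be maximized approximately over down-closed convex sets. For non-monotone objectives, the Shrunken Frank-Wolfe algorithm attains the ratio $1/e$ with additive error $O(LD^2/K)$ after $K$ linear maximizations, where $L$ is the smoothness constant and $D$ is the diameter. The optimal ratio $\chi\in[0.4641,0.4705]$ was identified recently, with a bound of $O_\varepsilon(n^{19}\log^6 n)$ linear maximizations for reaching $\chi-\varepsilon$ in dimension $n$.

We show that the optimal ratio and the Frank-Wolfe rate can be obtained together. For every $\varepsilon>0$, we give a deterministic algorithm that makes $K$ linear maximizations and $K+O_\varepsilon(\log^2 n)$ first-order queries, and returns a feasible point of value at least $(\chi-\varepsilon)\mathrm{OPT}-O_\varepsilon(\min\{LD^2,\,n\,\mathrm{OPT}\}/K)$. In particular, $O_\varepsilon(n)$ linear maximizations suffice without any smoothness assumption. For fixed $\varepsilon$, the error term is optimal up to a constant factor.

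## 1 Introduction

Diminishing returns (DR) is the property that an additional unit of a resource is worth less when more has already been allocated. For differentiable functions it is a condition on the gradient.

**Definition 1 (DR-submodularity).** A continuously differentiable function $f$ on a box is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$.

Examples include multilinear extensions of submodular set functions and softmax extensions of determinantal point processes. We maximize a non-negative, possibly non-monotone DR-submodular function over a down-closed convex set $\mathcal P$. The set is accessed through a linear maximization oracle (LMO). Two quantities describe an algorithm for this problem.

**The Convergence Rate.** Bian, Buhmann and Krause (2020) prove that $K$ iterations of `Shrunken FW`, each with one gradient and one linear maximization, give

$$f(x^K)\ge \frac1e\,\mathrm{OPT}-\frac{LD^2}{2K}-O(K^{-2})\,\mathrm{OPT}. \tag{1}$$

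The error does not depend on the dimension. This matters because each linear maximization may be a large linear program.

**The Approximation Ratio.** The factor $1/e$ has since been raised several times, and Chen et al. (2027) determined the best factor $\chi$ attainable with polynomially many queries. Their bound on the number of LMO calls is $O_\varepsilon(n^{19}\log^6 n)$.

This leaves open whether the optimal ratio requires more linear maximizations than the ratio $1/e$. We prove that, up to a factor depending only on $\varepsilon$, it does not. With $K$ LMO calls, our algorithm guarantees

$$f(x)\ge(\chi-\varepsilon)\,\mathrm{OPT}-C_\varepsilon\,\frac{\min\{LD^2,\;n\,\mathrm{OPT}\}}{K}. \tag{2}$$

**Organization of the Paper.** Section 2 reviews earlier work and lists the contributions. Section 3 develops the structural properties that we need. Section 4 gives the lower bound, the algorithm and its guarantee, and Section 5 concludes. The appendices contain the proofs.

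## 2 Background and Related Work

**Notation.** Vector inequalities, $\wedge$, $\vee$ and the product $\odot$ are coordinate-wise. For a set $S$ of coordinates, $\mathbf 1_S$ is its indicator vector, $x_S=x\odot\mathbf 1_S$, and $w(S)=\sum_{i\in S}w_i$. For a positive vector $w$, we write $\|x\|_w^2=\sum_iw_ix_i^2$ and $\|g\|_*^2=\sum_ig_i^2/w_i$. A subscript on $O(\cdot)$ names the parameter on which the hidden constant depends.

### 2.1 Frank-Wolfe Algorithms for DR-Submodular Maximization

`Submodular FW` (Bian et al., 2017a) extends the continuous greedy algorithm of Vondrák (2008) and attains $1-1/e$ for monotone objectives. `Shrunken FW` (Bian et al., 2017b) extends the algorithm of Feldman et al. (2011) and attains (1). Both are presented by Bian et al. (2020).

Chen et al. (2023) reach the ratio $0.385$. Buchbinder and Feldman (2024) reach $0.401\,\mathrm{OPT}-O(\delta LD^2)$ in time $\mathrm{poly}(n,1/\delta)$, using linear maximization over intersections of $\mathcal P$ with polytopes.

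### 2.2 The Optimal Approximation Ratio

More recent algorithms bound a multiple of $f(o)$ by the value of a feasible point plus a term linear in $o-x$. They then remove the linear term by online learning (Pedramfar and Aggarwal, 2024). In this way Aggarwal and Lu (2026) obtain $4/9$, and Aggarwal and Du (2026) obtain $2\sqrt3-3$. With one LMO call per round, the error of the latter method decays as $K^{-1/4}$.

Chen et al. (2027) characterize the optimal ratio by extending the symmetry gap of Vondrák (2013).

**Definition 2 (Balanced tests; Chen et al., 2027).** Let $q\in(\mathbb Q\cap(0,1))^k$. For variables $(u,v)\in[0,1]^{2k}$, put
$$T_j=(1-q_j)\partial_{u_j}-q_j\partial_{v_j},\qquad \mathbf e=(\mathbf 1,\mathbf 0).$$
A function $J(u,v)$ is *balanced* if $T_jJ(y,y)=0$ for all $j$ and all $y\in[0,1]^k$. A *balanced test* is a balanced polynomial with rational coefficients that is strictly positive on the cube and has strictly negative Hessian entries there. Define
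$$\chi=\inf_{k,\,q,\,J}\ \frac{\max_{\mathbf 0\le y\le q}J(y,y)}{J(\mathbf e)},$$
where $J$ ranges over balanced tests.

**Theorem 3 (Chen et al., 2027, Theorems 1 and 2).** *Fix $\varepsilon>0$. A randomized algorithm attains the ratio $\chi-\varepsilon$ with $O_\varepsilon(n^6\log^2(2n))$ value and gradient queries and $O_\varepsilon(n^{19}\log^6(2n))$ LMO calls. The ratio $\chi+\varepsilon$ requires $\exp(\Omega_\varepsilon(n))$ queries, even with unlimited LMO calls.*

They also give a deterministic polynomial algorithm. Together with the algorithm of Aggarwal and Du (2026) and the hardness result of Aggarwal and Lu (2026), Theorem 3 gives $2\sqrt3-3\le\chi\le0.47044$. Our analysis uses only the definition of $\chi$.

### 2.3 Our Contributions

**The optimal ratio at rate $1/K$.** Theorem 11 proves (2). It replaces $1/e$ in (1) by $\chi-\varepsilon$ and keeps a dimension-free error of order $LD^2/K$.

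**Linearly many oracle calls without smoothness.** Corollary 12 lowers both oracle counts in Theorem 3 to $O_\varepsilon(n)$, with a deterministic algorithm.

**A matching lower bound.** Proposition 10 shows that both bounds on the number of LMO calls are tight up to the factor depending on $\varepsilon$.

| Work | Ratio | LMO calls for additive error $\varepsilon\,\mathrm{OPT}$ |
|---|---|---|
| Bian et al. (2020) | $1/e$ | $O_\varepsilon(1+LD^2/\mathrm{OPT})$ |
| Buchbinder and Feldman (2024) | $0.401$ | $\mathrm{poly}(n,\,LD^2/\mathrm{OPT},\,1/\varepsilon)$ |
| Aggarwal and Du (2026) | $2\sqrt3-3$ | $\mathrm{poly}(n,\,1/\varepsilon)$ |
| Chen et al. (2027) | $\chi$ | $O_\varepsilon(n^{19}\log^6 n)$ |
| This paper | $\chi$ | $O_\varepsilon(1+\min\{LD^2/\mathrm{OPT},\,n\})$ |

The closest work is Chen et al. (2027), and Proposition 8 is a variant of their comparison inequality. The following ideas are theirs: obtaining the inequality by duality, grouping large coordinates into classes, scaling small coordinates jointly with the help of two tables, and skipping an intermediate range. We prove our variant in full because we need particular signs and a finite-difference form.

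Moving the objective toward an interior point and using greedy chains on small coordinates appear in Aggarwal and Du (2026). Auxiliary objectives built from scaled copies of $f$ go back to Filmus and Ward (2014) and Zhang et al. (2022). Lan and Zhou (2016) solve proximal subproblems by Frank-Wolfe steps. The new ingredient is a reduction of the whole problem to *a constant number of runs of* `Submodular FW`.

## 3 Properties of Constrained DR-Submodular Maximization

This section fixes the model and states four properties. Their proofs are in Appendices A and B.

### 3.1 The Problem and the Oracles

We consider
$$\mathrm{OPT}=f(x^*)=\max_{x\in\mathcal P}f(x). \tag{P}$$
Here $f$ is non-negative and DR-submodular on $\mathcal X=[\mathbf 0,\bar u]\subset\mathbb R^n$, with all $\bar u_i>0$. The set $\mathcal P\subseteq\mathcal X$ is compact, convex and down-closed, with diameter $D>0$. The Lipschitz constant of $\nabla f$ is $L$, and $L=\infty$ is allowed.

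A *query* returns $f(x)$ and $\nabla f(x)$ at a point of $\mathcal X$. An *LMO call* returns a maximizer of a linear function over $\mathcal P$. Arithmetic is exact. The algorithm is not given $L$, $D$ or $\mathrm{OPT}$.

We use two standard facts (see Bian et al., 2020). DR-submodularity is preserved by affine substitutions with non-negative linear part. It also implies concavity along non-negative directions. Consequently, if $F\ge0$ is DR-submodular, $d\ge\mathbf 0$, and $y$ and $y+\delta d$ lie in its domain, then
$$\langle\nabla F(y),d\rangle\ge-F(y)/\delta. \tag{3}$$

### 3.2 Progress Along Non-negative Directions

Our basic routine is `Submodular FW`, started from an arbitrary point and run with total step size $\sigma$.

> **Algorithm 1:** `Submodular FW`$(\Psi,\mathcal Q,x^0,\sigma,r)$
>
> For $t=0,\dots,r-1$:
> 1. Let $v^t$ maximize $\langle\nabla\Psi(x^t),v\rangle$ over $v\in\mathcal Q$.
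> 2. Set $v^t_i\leftarrow0$ wherever $\partial_i\Psi(x^t)\le0$.
> 3. Set $x^{t+1}\leftarrow x^t+(\sigma/r)v^t$.
>
> Output $x^r$.

When $\mathcal Q$ is down-closed, $v^t$ is still a maximizer after Step 2.

**Lemma 4.** *Let $\Psi$ be DR-submodular on a box containing the iterates, and let $\mathcal Q$ be down-closed. For every $o\in\mathcal Q$,*
$$\Psi(x^r)-\Psi(x^0)\ge\sigma\langle\nabla\Psi(x^r),o\rangle-\frac\sigma r\,\mathrm{Var},\qquad 
\mathrm{Var}:=\sum_{t<r}\langle\nabla\Psi(x^t)-\nabla\Psi(x^{t+1}),v^t\rangle .$$
*If $v^t\le d$ for all $t$, then $\mathrm{Var}\le\langle\nabla\Psi(x^0)-\nabla\Psi(x^r),d\rangle$.*

Bounding $\mathrm{Var}$ by smoothness leads to the term $LD^2$ in (2). The telescoped bound leads to the term $n\,\mathrm{OPT}$.

One short run of Algorithm 1 yields a vector $w$ that dominates all later gradients.

**Definition 5 (Normalized instance).** Let $0<\delta\le1/8$. A *normalized instance* consists of a compact convex down-closed set $\mathcal Q\subseteq[0,1]^n$, a non-negative DR-submodular function $F$ on $[0,1+2\delta]^n$, and a known vector $w\in(0,1]^n$, such that
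$$F(\mathbf 0)\le1,\qquad\nabla F\le w,\qquad\langle w,v\rangle\le1\quad(v\in\mathcal Q).$$
It has *curvature* at most $\Gamma$ if $\langle\nabla F(y)-\nabla F(y+tv),v\rangle\le t\Gamma$ whenever $v\in\mathcal Q$, $t>0$, and both points lie in the domain.

**Lemma 6 (Normalization).** *Let $r\ge1$ be an integer. With at most $2r+1$ LMO calls and $r+1$ queries, one can compute one of the following.*

1. *A point of $\mathcal P$ of value at least $(1-6\delta)\mathrm{OPT}$.*
2. *A number $V>0$, an affine map $\mathcal A$, and a normalized instance $(F,\mathcal Q,w)$ of dimension at most $n$ and curvature at most $LD^2/V$, with*
$$F=(f\circ\mathcal A)/V,\qquad\mathcal A(\mathcal Q)\subseteq\mathcal P,\qquad V\max_{\mathcal Q}F\ge(1-6\delta)\mathrm{OPT}.$$

*In the second case, each oracle call for the new instance costs one call for the original one. Moreover, $V\le4\,\mathrm{OPT}/\delta$ whenever $\min\{LD^2,n\,\mathrm{OPT}\}<r\,\mathrm{OPT}$.*

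### 3.3 A Local-Global Relation with the Optimal Ratio

We describe the objective near a feasible point by finitely many variables. The large coordinates form $k$ classes, and those in class $j$ have value close to $q_j$. The variables $u_j$ and $v_j$ are the values assigned to the parts of class $j$ inside and outside the optimum. A variable $\kappa$ scales all small coordinates.

The function $J_0$ below records the resulting objective value. The function $J_1$ records it after the optimum is also added on the small coordinates.

**Definition 7 ($m$-pair).** Fix $q$ as in Definition 2, a number $\Lambda\ge1$ and a positive integer $m$. An *$m$-pair* consists of non-negative DR-submodular functions $J_0,J_1$ of $(\kappa,u,v)\in[0,m]\times[0,1]^{2k}$ such that:

- their values and partial derivatives are at most $\Lambda(1+\kappa)$ in absolute value;
- $\Delta:=J_1-J_0$ is nonincreasing in every variable.

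We evaluate pairs on the grid
$$\mathcal G=\{\tfrac1m,\tfrac2m,\dots,m\}\times\{0,\tfrac1m,\dots,1\}^k,\qquad
\mathcal G_0=\{(\kappa,y)\in\mathcal G:\kappa\le1,\ y\le q\}.$$
For $p=(\kappa,y)$, we abbreviate $J(\kappa,y,y)$ to $J(p)$ and put $p^-=(\kappa-1/m,y)$. The top grid point is $\bar p=(m,\mathbf 1)$.

**Proposition 8 (Local-Global Relation).** *For all $q$, $\Lambda$ and $\zeta>0$, there are an integer $m$ and rational numbers $\alpha_p\ge0$, $\beta_{p,j}$ and $\lambda\ge0$, with*
$$\sum_p\alpha_p+\sum_{p,j}|\beta_{p,j}|+\lambda\le\Lambda m,$$
*such that every $m$-pair satisfies*
$$
\begin{aligned}
\chi J_1(0,\mathbf e)\le{}&\zeta+\max_{p\in\mathcal G_0}J_0(p)+\sum_{p\in\mathcal G}\sum_{j=1}^k\beta_{p,j}\,T_jJ_0(p)\\
&+\sum_{p\in\mathcal G}\alpha_p\Big[\Delta(p)-m\big(J_0(p)-J_0(p^-)\big)\Big]-\lambda\,\Delta(\bar p).
\end{aligned}\tag{4}
$$

We call $(m,\alpha,\beta,\lambda)$ a *table*. Because $\alpha_p\ge0$, the second sum can be controlled by running Algorithm 1 on a DR-submodular auxiliary function.

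### 3.4 Screening Harmful Coordinates

The last term of (4) is positive when adding the optimum on the small coordinates lowers the objective. The next lemma confines this effect to a set of bounded weight. It does not use the LMO.

**Lemma 9 (Screening).** *Let $0<\nu\le1/4$ and $|S|\le n$. Let $G\ge0$ be DR-submodular on $[0,1]^S$, with $\nabla G\le w$ for a known $w\in(0,1]^S$. With $O_\nu(\log^2(2n))$ queries one can compute a set $B\subseteq S$ with $w(B)\le(G(\mathbf 0)+1)/\nu$ and the following property. For every $o\in[0,1]^S$ with $\langle w,o\rangle\le1$, there is $o'\in[\mathbf 0,o]$ such that*
$$G(o')\ge G(\mathbf 0)-4\nu,\qquad\langle w,o-o'\rangle\le\langle w,o_B\rangle+2\nu .$$

## 4 Algorithms for Non-Monotone DR-Submodular Maximization

Theorem 3 limits the ratio. The next result limits the rate, for every positive ratio. It adapts the sparsity argument of Jaggi (2013) and Lan (2013). The proofs for this section are in Appendix C.

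**Proposition 10 (Hardness).** *Let $c\in(0,1]$. Consider a possibly randomized algorithm that accesses $\mathcal P$ only through at most $K$ LMO calls and almost surely outputs a feasible point $x$. Even if it knows $f$, there is an instance on which*
$$\mathbb E f(x)\le c\,\mathrm{OPT}-\frac{c^2}{40}\cdot\frac{\max\{LD^2,\;n\,\mathrm{OPT}\}}K .$$
*Moreover, attaining the ratio $c$ in dimension $n$ requires $K\ge c(1-1/e)n$.*

### 4.1 `Proximal FW`: Shrink, Refill and Move the Anchor

The algorithm works on a normalized instance and proceeds in *rounds*. Each round has an anchor $z\in\mathcal Q$, which decides which coordinates are large and which are small. A round consists of *phases*. Each phase shrinks the current point by the factor $1-\sigma$ and refills it with Algorithm 1. A proximal term keeps the point close to the anchor.

**Parameters.** Let $1/\delta\ge8$ be an integer, and put $\zeta=\delta^2$ and $\theta_0=1/2$. We define *levels* $l=0,\dots,1/\zeta-1$ in turn. At level $l$, put $\Lambda=(2+1/\theta_l)/\delta$ and $q_j=(1-\zeta)^j$ for $1\le j\le k$, where $k$ is least with $q_k\le\theta_l$. Take the table of Proposition 8 for $(q,\Lambda,\zeta)$, and set
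$$\tau=\Big\lceil\frac{4\Lambda^2m^3}\zeta\Big\rceil,\quad M=\frac{\Lambda m(1+\tau)}\zeta,\quad\mu=2\Lambda mM,\quad\nu=\frac\zeta\mu,\quad\theta_{l+1}=\frac{\zeta\nu}{3\Lambda m\mu}.$$
Then $\theta_{l+1}<\theta_l$ and $2m\theta_{l+1}\le\delta$. We omit the level index from all these constants except $\theta$.

Let $\theta_*=\theta_{1/\zeta}$, and let $\mu_{\max}$ be the largest $\mu$ over all levels. Set
$$H=\frac{2\mu_{\max}}{\theta_*},\qquad\eta=\frac{\zeta\theta_*}{4H^2},\qquad N=\Big\lceil\frac{2H+1/\eta}\zeta\Big\rceil .$$
Finally, $\sigma$ is the reciprocal of an integer. It satisfies $\sigma\le\theta_*/2$, $\sigma\le1/m^2$ at every level, and one further smallness condition given in Appendix C.4. Every parameter depends on $\delta$ alone.

**The auxiliary objective.** Given an anchor $z$ and a level $l$, split the coordinates into
$$A=\{i:z_i>\theta_l\},\qquad I=\{i:\theta_{l+1}<z_i\le\theta_l\},\qquad S=\{i:z_i\le\theta_{l+1}\}.$$
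For $i\in A$, let $j(i)$ be the least $j\geq 1$ with $q_j\le z_i$. Then $(1-\zeta)z_i\le q_{j(i)}\le z_i$.

For a set $E\subseteq A\cup S$ of *active* coordinates and $p=(\kappa,y)$, define
$$Y_p(x)_i=\begin{cases}y_{j(i)}&i\in A\cap E,\\ \kappa x_i&i\in S\cap E,\\0&\text{otherwise.}\end{cases}$$
Given also a vector $h$, define $\Psi=\Phi+\Omega$, where
$$\Phi(x)=\sum_{p=(\kappa,y)\in\mathcal G}\frac{\alpha_p}\kappa F(Y_p(x)),\qquad
\Omega(x)=\langle h,x-z\rangle-\frac1{2\eta}\|x-z\|_w^2 .$$
Both $\Phi$ and $\Omega$ are DR-submodular. The functions $Y_p$, $\Phi$ and $\Psi$ always refer to the active set at the start of the current phase.

> **Algorithm 2:** `Proximal FW`$(F,\mathcal Q,w,r)$
>
> Set $z\leftarrow\mathbf 0$ and $h\leftarrow\mathbf 0$. Repeat for $N$ rounds:
>
> 1. Choose a level with $\langle w,z_I\rangle\le\zeta$. Set $E\leftarrow A\cup S$ and $x\leftarrow z$.
> 2. Repeat for $\tau/\sigma$ phases:
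>    - (a) Set $x^+\leftarrow$ `Submodular FW`$(\Psi,\mathcal Q,(1-\sigma)x,\sigma,r)$.
>    - (b) Record the candidates $Y_p(x^+)\wedge x^+$ for $p\in\mathcal G_0$.
>    - (c) Set $R\leftarrow\{i\in E:\partial_iF(Y_{\bar p}(x^+))<-Mw_i\}$.
>    - (d) Obtain $B$ from Lemma 9 with parameter $\nu$, for $G(s)=F(Y_{\bar p}(x^+)+s)$ on $[0,1]^{S\cap E}$.
>    - (e) Compute the vector $g$ in (5).
>    - (f) Set $E\leftarrow E\setminus R$ and $x\leftarrow x^+$.
> 3. Replace $z$ by the average of this round's points $x^+$, and $h$ by the average of its vectors $g$.
>
> Output the recorded candidate $\hat y$ with the largest value of $F$.

The vector in Step 2(e) is
$$g_i=\begin{cases}\dfrac{q_{j(i)}}{z_i}\displaystyle\sum_{p\in\mathcal G}\beta_{p,j(i)}\,\partial_iF(Y_p(x^+))&i\in(A\cap E)\setminus R,\\[2mm] w_i&i\in I,\\ \mu w_i&i\in B,\\0&\text{otherwise.}\end{cases}\tag{5}$$
A level as in Step 1 exists, because the $1/\zeta$ sets $I$ are disjoint and $\langle w,z\rangle\le1$. We say that the coordinates in $R$ are *retired* for the rest of the round.

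Combining Lemma 6 with Algorithm 2 gives the main result.

**Theorem 11.** *For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a deterministic algorithm for Problem (P) with the following guarantee. Given an integer $K\ge1$, it makes at most $K$ LMO calls and at most $K+C_\varepsilon\log^2(2n)$ queries, and outputs $x\in\mathcal P$ with*
$$f(x)\ge(\chi-\varepsilon)\,\mathrm{OPT}-C_\varepsilon\,\frac{\min\{LD^2,\;n\,\mathrm{OPT}\}}K .$$

Applying the theorem with $\varepsilon/2$ and $K=\lceil2C_{\varepsilon/2}\,n/\varepsilon\rceil$ removes the additive error.

**Corollary 12.** *For every $\varepsilon\in(0,1)$, a deterministic algorithm attains the ratio $\chi-\varepsilon$ for Problem (P) with $O_\varepsilon(n)$ LMO calls and $O_\varepsilon(n)$ queries. No smoothness assumption is needed.*

**Proof sketch of Theorem 11:** For a phase, put $a_i=-\partial_iF(Y_{\bar p}(x^+))$ if $i\in R$, and $a_i=0$ otherwise. We first show that small coordinates stay small and that little weight is retired.

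**Lemma 13 (Bounds within a round).** *The following hold in every round.*

1. *Every iterate $x$, including those inside Algorithm 1, lies in $\mathcal Q$ and satisfies $mx_i\le\delta$ for $i\in S$. Moreover, $|g|,|h|\le Hw$ and $\|g\|_*,\|h\|_*\le H$.*
2. *The sum of $\|a\|_1$ over the phases is at most $\zeta M$. The retired coordinates have total $w$-weight at most $\zeta$.*
3. *The sum of $\Psi(x^+)-\Psi(x)$ over the phases is at most $\zeta\tau$.*

Next we apply Proposition 8 at the end of each phase.

**Lemma 14 (One phase).** *There is a constant $C$, determined by $\delta$ and independent of $\sigma$, such that in every phase and for every $o\in\mathcal Q$,*
$$
\begin{aligned}
\chi F(o)\le{}&F(\hat y)+10\zeta+\frac{\Psi(x^+)-\Psi(x)}\sigma+\langle g,o-z\rangle-\langle h,o-x^+\rangle\\
&+\frac{\|o-z\|_w^2-\|o-x^+\|_w^2}{2\eta}-\frac{\|x^+-z\|_w^2}{4\eta}+C\Big(\sigma+\|a\|_1+\frac{\min\{\Gamma,n\}}r\Big).
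\end{aligned}
$$

The terms involving $\Psi$ telescope within a round, and the linear and quadratic terms telescope across rounds. Since $\|o\|_w\le1$, a constant number of rounds suffices.

**Lemma 15.** *On a normalized instance of curvature at most $\Gamma$, Algorithm 2 outputs $\hat y\in\mathcal Q$ with*
$$F(\hat y)\ge\chi\max_{\mathcal Q}F-14\delta^2-C\min\{\Gamma,n\}/r .$$

Undoing the normalization proves the theorem.

### 4.2 Remarks on the Algorithm

The tables are finite and independent of the instance. They come from a compactness argument, so we obtain no explicit bound on $C_\varepsilon$. The theorem is therefore a statement about oracle complexity for fixed $\varepsilon$, as is Theorem 3.

Like the algorithms of Aggarwal and Du (2026) and Chen et al. (2027), and unlike `Shrunken FW`, Algorithm 2 may query points of $\mathcal X$ outside $\mathcal P$. On the other hand, it needs linear maximization only over $\mathcal P$ itself, whereas `Shrunken FW` maximizes over intersections of $\mathcal P$ with boxes.

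## 5 Conclusion

For non-monotone DR-submodular maximization over down-closed convex sets, every ratio below the optimal threshold $\chi$ is attainable at the Frank-Wolfe rate. Without smoothness, $\Theta_\varepsilon(n)$ linear maximizations are necessary and sufficient. It remains open whether $C_\varepsilon$ can be made polynomial in $1/\varepsilon$, and whether the additional $O_\varepsilon(\log^2n)$ queries can be avoided.

# Appendix

## A Proofs for Properties of DR-Submodular Maximization

### A.1 Proof of Lemma 4

Concavity along $v^t$ gives
$$\Psi(x^{t+1})-\Psi(x^t)\ge\frac\sigma r\langle\nabla\Psi(x^{t+1}),v^t\rangle.$$
By the choice of $v^t$, and since $x^t\le x^r$ and $o\ge\mathbf 0$,
$$\langle\nabla\Psi(x^t),v^t\rangle\ge\langle\nabla\Psi(x^t),o\rangle\ge\langle\nabla\Psi(x^r),o\rangle .$$
Summing over $t$ proves the first claim. Each difference $\nabla\Psi(x^t)-\nabla\Psi(x^{t+1})$ is non-negative. Hence replacing $v^t$ by $d$ can only increase $\mathrm{Var}$, and the resulting sum telescopes. ∎

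### A.2 Proof of Lemma 6

**The base point.** If $r\ge n$, use $n$ LMO calls to compute the widths $d_i=\max_{v\in\mathcal P}v_i$, and put $b^0=(\delta/n)d\in\delta\mathcal P$. If $r<n$, put $b^0=\mathbf 0$. Let $b\in2\delta\mathcal P$ be the output of `Submodular FW`$(f,\mathcal P,b^0,\delta,r)$. Compute
$$W=\max_{v\in\mathcal P}\langle\nabla f(b),v\rangle=\max_{v\in\mathcal P}\langle\nabla f(b)\vee\mathbf 0,v\rangle .$$
The two maxima agree by down-closedness.

Lemma 4 gives $W\le\mathrm{OPT}/\delta+\mathrm{Var}/r$. Smoothness gives $\mathrm{Var}\le\delta LD^2$. If $r\ge n$, we also have
$$\mathrm{Var}\le\frac n\delta\langle\nabla f(b^0),b^0\rangle-\langle\nabla f(b),d\rangle\le\frac n\delta\mathrm{OPT}+2\,\mathrm{OPT}.$$
Here we used concavity along $b^0$, and (3) with $b+d/2\le d\le\bar u$. If $\min\{LD^2,n\,\mathrm{OPT}\}<r\,\mathrm{OPT}$, one of these two bounds yields $W\le3\,\mathrm{OPT}/\delta$.

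**The shifted optimum.** Let $y=b+(1-4\delta)x^*$. Then
$$x^*\le y\vee x^*\le x^*+2\delta(\bar u-x^*),\qquad(1-4\delta)(y\vee x^*)\le y\le y\vee x^* .$$
So $y\vee x^*=(1-2\delta)x^*+2\delta t$ for some $t\in[x^*,\bar u]$. Likewise $y=(1-4\delta)(y\vee x^*)+4\delta t'$ for some $t'\in[\mathbf 0,y\vee x^*]$. Concavity on these two segments and $f\ge0$ give $f(y)\ge(1-6\delta)\mathrm{OPT}$.

If $W=0$, then $f(b)\ge f(y)$, and we output $b$.

**The new instance.** Suppose $W>0$. Keep only the coordinates with $\partial_if(b)>0$, and regard vectors on them as zero elsewhere. On the kept coordinates put
$$s_i=\min\Big\{\bar u_i,\frac W{\partial_if(b)}\Big\},\qquad V=f(b)+W,\qquad w_i=\frac{s_i\,\partial_if(b)}V .$$
Define
$$\mathcal Q=\{v\ge\mathbf 0:s\odot v\in\mathcal P\},\qquad\mathcal A(v)=b+(1-4\delta)\,s\odot v .$$
Every point of $\mathcal P$ is at most $s$ on the kept coordinates, so $\mathcal Q$ lies in the unit cube. Since $2\delta+(1-4\delta)(1+2\delta)\le1$, the function $F=(f\circ\mathcal A)/V$ is defined on the enlarged cube. Convexity and $\mathbf 0\in\mathcal P$ give $\mathcal A(\mathcal Q)\subseteq\mathcal P$.

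The conditions in Definition 5 follow from $\nabla f(\mathcal A(v))\le\nabla f(b)$ and the definitions of $W$ and $V$. The curvature bound follows from $\|s\odot v\|\le D$ for $v\in\mathcal Q$. An LMO call for $\mathcal Q$ is a rescaled call for $\mathcal P$.

Above $b$, the function $f$ is nonincreasing in the discarded coordinates. Hence the point $o\in\mathcal Q$ with $o_i=x_i^*/s_i$ satisfies $VF(o)\ge f(y)$. Finally, $W\le3\,\mathrm{OPT}/\delta$ implies $V\le4\,\mathrm{OPT}/\delta$. ∎

### A.3 Proof of Lemma 9

We average clipped versions of the greedy vectors of Edmonds (1970). The vectors are chosen with a logistic potential, as in boosting.

**Linear lower bounds.** Put $\gamma(s)=\nabla G(s)\vee(-w/\nu)$ and $b=\lceil2/\nu^2\rceil$. For an ordered partition $S_1,S_2,\dots$ of $S$, define
$$s^{j,t}=\mathbf 1_{S_1\cup\dots\cup S_{j-1}}+\frac tb\mathbf 1_{S_j},\qquad d_i=\frac1b\sum_{t=1}^b\gamma_i(s^{j,t})\quad(i\in S_j).$$
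Thus $-w/\nu\le d\le w$. We claim that every $o\in[0,1]^S$ satisfies
$$\max_{\mathbf 0\le o'\le o}\Big\{G(o')-G(\mathbf 0)-\frac{\langle w,o-o'\rangle}\nu\Big\}\ge\langle d,o\rangle. \tag{6}$$

To see this, build $o'$ from $\mathbf 0$ by going through the pairs $(j,t)$ in lexicographic order. At step $(j,t)$, raise by $o_i/b$ each $i\in S_j$ with $\partial_iG(s^{j,t})\ge-w_i/\nu$. The current point stays below $s^{j,t}$, so each raised coordinate gains at least $\gamma_i(s^{j,t})o_i/b$. Each skipped coordinate contributes $-w_io_i/(\nu b)=\gamma_i(s^{j,t})o_i/b$ through the penalty. This proves (6).

Next, concavity along $\mathbf 1_{S_j}$ gives
$$G(s^{j,b})-G(s^{j,0})\le\frac1b\sum_{t=0}^{b-1}\sum_{i\in S_j}\gamma_i(s^{j,t})\le\sum_{i\in S_j}(d_i+\nu w_i),$$
because $(1+1/\nu)/b\le\nu$. Since $G\ge0$, the sum of $d+\nu w$ over any prefix of the partition is at least $-G(\mathbf 0)$. Therefore
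$$\langle d+\nu w,x\rangle\ge-G(\mathbf 0) \tag{7}$$
for every $x\in[0,1]^S$ that is constant on the parts and nonincreasing along their order.

**Choosing the partitions.** Put $\rho=\nu^2/4$ and $\phi(t)=\ln(1+e^t)$. Start with scores $c_i=-\ln(2n)$, and repeat the following $T=\lceil\ln(2n)/(\rho\nu^2)\rceil$ times.

1. Round each score down to a multiple $\tilde c_i$ of $\rho$.
2. Partition $S$ by decreasing value of $\tilde c_i$, and compute $d$.
3. Replace $c_i$ by $c_i^+=c_i-\rho\nu(d_i/w_i+2\nu)$.

Each score moves by at most $\rho$ per iteration. So there are $O(T)$ parts in each iteration and $O(bT^2)$ queries in total.

Let $x_i=\phi'(\tilde c_i)$. Since $0<\phi''\le\phi'$, we have $|\phi'(t)-x_i|\le(e^{2\rho}-1)x_i\le4\rho x_i$ whenever $|t-\tilde c_i|\le2\rho$. The mean value theorem, the identity $4\rho^2=\rho\nu^2$ and (7) give
$$\sum_iw_i\big(\phi(c_i^+)-\phi(c_i)\big)\le-\rho\nu\langle d+2\nu w,x\rangle+\rho\nu^2\langle w,x\rangle\le\rho\nu\,G(\mathbf 0).$$
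The potential $\sum_iw_i\phi(c_i)$ starts below $1$, so it ends below $1+T\rho\nu\,G(\mathbf 0)$.

Let $\bar d$ be the average of the vectors $d$, and put $B=\{i:\bar d_i<-4\nu w_i\}$. The final score of each $i\in B$ is at least $-\ln(2n)+2T\rho\nu^2\ge T\rho\nu^2$. Since $\phi(t)\ge\max\{t,0\}$ and $T\rho\nu\ge1$, we obtain $w(B)\le(G(\mathbf 0)+1)/\nu$.

Finally, (6) also holds for the average $\bar d$. Applying it to $o_{S\setminus B}$ gives $o'\in[\mathbf 0,o_{S\setminus B}]$ with
$$G(o')-G(\mathbf 0)-\langle w,o_{S\setminus B}-o'\rangle/\nu\ge-4\nu .$$
Thus $G(o')\ge G(\mathbf 0)-4\nu$. Also $G(o')-G(\mathbf 0)\le\langle w,o'\rangle\le1$, so $\langle w,o_{S\setminus B}-o'\rangle\le\nu(1+4\nu)\le2\nu$. ∎

## B Proof of the Local-Global Relation

In this appendix, put $\bar y_j=q_ju_j+(1-q_j)v_j$ and $\bar s=\sum_j\bar y_j\in[0,k]$. Each $T_j$ annihilates functions of $\bar y$. Also $T_j(u_i-v_i)$ equals $1$ if $i=j$ and $0$ otherwise. The *diagonal* is the set where $u=v$.

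Fix a smooth probability density $\varphi$ supported in $[1/4,3/4]$. We use the fact that a function with locally Lipschitz gradient is DR-submodular exactly when its Hessian is entrywise non-positive almost everywhere.

### B.1 From Polynomial Tests to Differentiable Tests

**Lemma 16.** *If $J$ is non-negative, DR-submodular and balanced on $[0,1]^{2k}$, then $\chi J(\mathbf e)\le\max_{\mathbf 0\le y\le q}J(y,y)$.*

*Proof.* Let $B_t$ be the tensor Bernstein polynomial of $J$ of degree $t$ in each variable. It is non-negative, and $B_t\to J$ in $C^1$. Its second derivatives are non-negative combinations of second differences of $J$, so it is DR-submodular.

For $\rho\in(0,1)$, put
$$P_t(u,v)=\int B_t\big((1-\rho)u+\rho s,\,(1-\rho)v+\rho s\big)\prod_{j=1}^k\varphi(s_j)\,ds .$$
This is again a non-negative DR-submodular polynomial.

Let $r_j(y)=T_jP_t(y,y)$. This polynomial is obtained by integrating the diagonal values of $T_jB_t$ against a fixed smooth kernel. Those values tend to zero uniformly. Differentiating the kernel shows that $r_j\to0$ in $C^2$ as $t\to\infty$.

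The polynomial
$$\tilde P_t=P_t-\sum_j(u_j-v_j)\,r_j(\bar y)+\rho\,(1+k^2-\bar s^2)$$
is balanced. For large $t$, its last term makes it strictly positive with strictly negative Hessian entries.

Balanced polynomials of bounded degree form a subspace defined by rational linear equations, so those with rational coefficients are dense in it. Hence $\tilde P_t$ is a limit of balanced tests and satisfies the claimed inequality. Let $t\to\infty$ and then $\rho\to0$. ∎

Taking $J=1$ shows in particular that $\chi\le1$.

### B.2 Small Coordinates as One Additional Class

**Lemma 17.** *Let $J_0,J_1$ be non-negative and DR-submodular on $[0,\infty)\times[0,1]^{2k}$, and put $\Delta=J_1-J_0$. Suppose that:*

1. *$J_0$, $J_1$ and $\partial_\kappa J_0$ have locally Lipschitz gradients;*
2. *on the diagonal, $T_jJ_0=0$ for all $j$, and $\Delta\le\partial_\kappa J_0$;*
3. *$\Delta$ is non-negative and nonincreasing, $\nabla\Delta$ is bounded, and $\partial_\kappa\Delta\to0$ uniformly as $\kappa\to\infty$.*

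*Then $\chi J_1(0,\mathbf e)\le\max\{J_0(\kappa,y,y):0\le\kappa\le1,\ \mathbf 0\le y\le q\}$.*

*Proof.* Fix $\xi>0$. We construct a balanced function with $k+1$ classes. Note that $J_0$ is nondecreasing in $\kappa$, since it is concave and non-negative on a half-line.

**Step 1: switching off $\Delta$.** Let $c$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, put
$$\tilde\Delta=c(\kappa/R)\,\Delta,\qquad U=J_0+\xi R\,(1-e^{-\kappa/R})(1+k-\bar s).$$
Then $\tilde\Delta$ is non-negative and nonincreasing. The functions $U-J_0$ and $U$ are DR-submodular.

We claim that $U+\tilde\Delta$ is DR-submodular for large $R$. The Hessian of $J_0+\tilde\Delta$ equals $(1-c)\nabla^2J_0+c\nabla^2J_1$ plus an error supported on $R\le\kappa\le2R$. By assumption 3, the error is $o(1/R)$ in the $(\kappa,\kappa)$ entry and $O(1/R)$ in the other entries involving $\kappa$. It is zero in all remaining entries.

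On the same range, the $(\kappa,\kappa)$ entry of $\nabla^2(U-J_0)$ is at most $-\xi e^{-2}/R$. Its other entries involving $\kappa$ are at most $-\xi e^{-2}\min_j\min\{q_j,1-q_j\}$. This proves the claim. Fix such an $R$.

With $\gamma=\xi e^{-3}$, we have for $\kappa\le3R$
$$\partial_\kappa U\ge\gamma\ \text{ everywhere},\qquad\partial_\kappa U-\tilde\Delta\ge\gamma\ \text{ on the diagonal}. \tag{8}$$

**Step 2: switching off $\kappa$.** Let $\pi$ be smooth, concave and nondecreasing, with $\pi(\kappa)=\kappa$ on $[0,3R]$ and $\pi$ constant on $[4R,\infty)$. Put $\tilde U(\kappa,u,v)=U(\pi(\kappa),u,v)$.

Since $U$ is nondecreasing in $\kappa$, the function $\tilde U$ is DR-submodular. So is $\tilde U+\tilde\Delta$, which equals $U+\tilde\Delta$ for $\kappa\le3R$ and equals $\tilde U$ for $\kappa\ge2R$.

**Step 3: turning the inequality into an equality.** Let $\psi\ge0$ be smooth, with $0\le\psi'\le1$ and $\psi(t)=t$ for $t\ge\gamma$. Define
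$$Z=\psi(\partial_\kappa\tilde U-\tilde\Delta)\quad(\kappa\le3R),\qquad Z=\partial_\kappa\tilde U\quad(\kappa\ge2R).$$
By (8), the two formulas agree on their overlap, and
$$\tilde\Delta+Z=\partial_\kappa\tilde U\quad\text{on the diagonal}. \tag{9}$$
The function $Z$ is non-negative, has a Lipschitz gradient, and vanishes for $\kappa\ge4R$.

Moreover, $\tilde\Delta+Z$ is nonincreasing. Indeed, $s+\psi(t-s)$ is nondecreasing in both $s$ and $t$, and both $\tilde\Delta$ and $\partial_\kappa\tilde U$ are nonincreasing.

Introduce a new variable $a$. For $\rho>0$, put
$$\Theta(a,\kappa,u,v)=\tilde U+a\tilde\Delta+\rho\,(1-e^{-a/\rho})Z+\xi\,(2-e^{-a-\kappa-\bar s}).$$
Consider the Hessian of the first three terms for $a\in[0,1]$.

- Its $(a,a)$ entry is $-\rho^{-1}e^{-a/\rho}Z\le0$.
- Its other entries involving $a$ are derivatives in $(\kappa,u,v)$ of $(1-e^{-a/\rho})\tilde\Delta+e^{-a/\rho}(\tilde\Delta+Z)$. They are non-positive.
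- Its remaining block is $(1-a)\nabla^2\tilde U+a\nabla^2(\tilde U+\tilde\Delta)+O(\rho)$.

For $a\in[0,1]$ and $\kappa\le5R$, all Hessian entries of the last term of $\Theta$ are below a negative constant independent of $\rho$. Fix $\rho$ so small that, in this region, all Hessian entries of $\Theta$ are below a negative constant almost everywhere.

These entries are finite sums of smooth functions of $a$ times bounded functions of $(\kappa,u,v)$. Also $\Theta\ge\xi$ for $a\in[0,1]$. Hence there is $a_0>0$ with the following property. For $a\in[-a_0,1]$ and $\kappa\le5R$, the function $\Theta$ is positive, and its Hessian entries are bounded and below a negative constant.

**Step 4: the new class.** For a small rational $q_0>0$, define
$$J(u_0,v_0,u,v)=\Theta(u_0-v_0,\ v_0/q_0,\ u,v),\qquad u_0,v_0\in[0,1].$$
Rescaling $v_0$ does not affect DR-submodularity, so we check it in the variables $(u_0,\kappa,u,v)$, where $a=u_0-q_0\kappa$.

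For $\kappa\le5R$ and small $q_0$, we have $a\in[-a_0,1]$, and the Hessian differs from that of $\Theta$ by $O(q_0)$. For $\kappa\ge4R$,
$$J=\tilde U(4R,u,v)+\xi\big(2-e^{-u_0-(1-q_0)\kappa-\bar s}\big).$$
So $J$ is non-negative and DR-submodular once $q_0$ is small enough.

On the diagonal of all $k+1$ classes we have $a=0$. There, $T_jJ=T_j\tilde U=0$ for $j\ge1$. The operator $(1-q_0)\partial_{u_0}-q_0\partial_{v_0}$ acts on $\Theta$ as $\partial_a-\partial_\kappa$, and this gives zero by (9). Thus $J$ is balanced.

At the point with $u_0=1$, $v_0=0$ and $(u,v)=\mathbf e$, the value of $J$ is $\Theta(1,0,\mathbf e)\ge J_1(0,\mathbf e)$. At a diagonal point with $v_0\le q_0$, we have $\kappa\le1$, and the value is at most $J_0(\kappa,y,y)+\xi(k+3)$. Apply Lemma 16 and let $\xi\to0$. ∎

### B.3 Proof of Proposition 8

Call the following linear functionals the *defects* of an $m$-pair:
$$\pm T_jJ_0(p),\qquad\Delta(p)-m\big(J_0(p)-J_0(p^-)\big),\qquad-\Delta(\bar p)\qquad(p\in\mathcal G,\ 1\le j\le k).$$

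**Claim.** *For some $m$, every $m$-pair whose defects are all at most $1/m$ satisfies $\chi J_1(0,\mathbf e)\le\max_{\mathcal G_0}J_0+\zeta/2$.*

*Proof of the claim.* Suppose that there is a counterexample $(J_0^m,J_1^m)$ for every $m$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a pair $(J_0,J_1)$ on $[0,\infty)\times[0,1]^{2k}$. The limit satisfies
$$\chi J_1(0,\mathbf e)\ge\max_{\kappa\le1,\ y\le q}J_0(\kappa,y,y)+\zeta/2. \tag{10}$$
Its difference $\Delta$ is nonincreasing. We have $0\le\Delta\le\Lambda$, because $\Delta^m\ge\Delta^m(\bar p)\ge-1/m$ and $\Delta^m$ is largest at the origin.

Sum the second kind of defect over consecutive values of $\kappa$, and use that $\Delta^m$ is nonincreasing. In the limit this gives
$$(\kappa'-\kappa)\,\Delta(\kappa',y,y)\le J_0(\kappa',y,y)-J_0(\kappa,y,y)\qquad(\kappa<\kappa'). \tag{11}$$

We now smooth the limit so that Lemma 17 applies. For $\rho\in(0,1/2)$, define
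$$
\begin{aligned}
\mathcal S_0J(\kappa,u,v)&=\int\varphi(s)\,J\big(\kappa+\rho s,\ (1-\rho)u+\rho s\mathbf 1,\ (1-\rho)v+\rho s\mathbf 1\big)\,ds,\\
\mathcal SJ(\kappa,u,v)&=\int\varphi(s)\,\mathcal S_0J(\kappa+\rho s,u,v)\,ds .
\end{aligned}
$$
By the support of $\varphi$, these functions are defined on a neighborhood of the domain.

*Regularity.* Let $G$ be nonincreasing and locally bounded. Put $\mathbf n=(\rho,\frac\rho{1-\rho},\dots,\frac\rho{1-\rho})$. Moving the argument of $\mathcal S_0G$ by $t\mathbf n$ amounts to translating $\varphi$ by $t$. So it changes the value by at most $|t|\,\|\varphi'\|_1$ times a local bound on $|G|$.

Every point within sup-distance $\rho t$ of a point $P$ lies between $P-t\mathbf n$ and $P+t\mathbf n$, and $\mathcal S_0G$ is nonincreasing. Hence $\mathcal S_0G$ is locally Lipschitz, with a constant depending only on $\rho$ and the local bound on $|G|$.

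Apply this observation to the partial derivatives of $J_0^m$ and $J_1^m$. The gradients of $\mathcal S_0J_0^m$ and $\mathcal S_0J_1^m$ are then locally Lipschitz, uniformly in $m$. So these functions converge locally in $C^1$, and $\mathcal S_0J_0$ and $\mathcal S_0J_1$ are DR-submodular with locally Lipschitz gradients. The identity
$$\partial_\kappa\mathcal SJ=-\frac1\rho\int\varphi'(s)\,\mathcal S_0J(\kappa+\rho s,u,v)\,ds \tag{12}$$
now gives assumption 1 of Lemma 17 for $(\mathcal SJ_0,\mathcal SJ_1)$.

Apply the same observation to the bounded function $\Delta$. It shows that $\mathcal S_0\Delta$ is globally Lipschitz. Being monotone in $\kappa$, it converges uniformly as $\kappa\to\infty$. Since $\int\varphi'=0$, identity (12) gives $\partial_\kappa\mathcal S\Delta\to0$ uniformly. This verifies assumption 3.

*Balance.* At a diagonal point,
$$T_j\mathcal S_0J_0^m=(1-\rho)\int\varphi(s)\,T_jJ_0^m(P_s)\,ds,$$
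where the points $P_s=P_0+\rho s\mathbf 1$ lie on the diagonal. For large $m$, choose a grid point $P_s'$ within sup-distance $1/m$ of $P_s$. Every partial derivative $G$ of $J_0^m$ satisfies
$$|G(P_s)-G(P_s')|\le G(P_{s-1/(\rho m)})-G(P_{s+1/(\rho m)}).$$
By translating $\varphi$, the integral of the right-hand side against $\varphi$ is $O(1/(\rho m))$. Since $|T_jJ_0^m(P'_s)|\le1/m$, letting $m\to\infty$ gives $T_j\mathcal S_0J_0=0$ on the diagonal. The same then holds for $\mathcal SJ_0$.

Inequality (11) is preserved by $\mathcal S$, so $\mathcal S\Delta\le\partial_\kappa\mathcal SJ_0$ on the diagonal. This verifies assumption 2.

Lemma 17 therefore applies to $(\mathcal SJ_0,\mathcal SJ_1)$. Letting $\rho\to0$ contradicts (10), which proves the claim.

**The multipliers.** Fix $m$ as in the claim. Consider the finitely many affine functionals
$$J_0(p)+\Lambda m\,\omega(J_0,J_1)+\zeta/2-\chi J_1(0,\mathbf e),$$
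where $p\in\mathcal G_0$ and $\omega$ is a defect or the zero functional.

On every $m$-pair, at least one of them is non-negative. If all defects are at most $1/m$, this is the claim. Otherwise it follows from $J_0\ge0$ and $\chi J_1(0,\mathbf e)\le\Lambda$.

The $m$-pairs form a convex set. Its image under these functionals is a finite-dimensional convex set that misses the open negative orthant. By separation, one convex combination of the functionals is non-negative on all $m$-pairs.

Bound the resulting average of the values $J_0(p)$ by their maximum. This gives (4) with $\zeta/2$ in place of $\zeta$, and with the stated signs and total mass. The defects are uniformly bounded on $m$-pairs, so the multipliers can be rounded toward zero to rationals at a further cost of $\zeta/2$. ∎

## C Proofs for Non-Monotone DR-Submodular Maximization

### C.1 Proof of Proposition 10

Let $e_1,\dots,e_n$ be the standard basis, and take
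$$\mathcal P=\mathrm{conv}\{\mathbf 0,e_1,\dots,e_n\},\qquad f(x)=\frac1n\sum_i(1-e^{-nx_i})\quad\text{on }[0,1]^n .$$
Then $L=n$, $D^2\le2$ and $\mathrm{OPT}=1-1/e$.

For $\mathcal P$, and for each of its faces containing $\mathbf 0$, let the LMO return the first maximizing vertex in the order $\mathbf 0,e_1,\dots,e_n$. There are finitely many such faces. So for almost every random seed, the algorithm's output is feasible on all of them.

Fix such a seed. The run on $\mathcal P$ coincides with the run on the face spanned by $\mathbf 0$ and the returned vertices. Hence the output has at most $K$ nonzero coordinates, and $f(x)\le K/n$. This proves the second statement.

For the first statement, take $n=\lceil4K/c\rceil\le5K/c$. Then $f(x)\le c/4\le c\,\mathrm{OPT}-c/4$, while $\max\{LD^2,n\,\mathrm{OPT}\}/K\le10/c$. ∎

### C.2 Proof of Lemma 13

We first record a bound used repeatedly. Since $\langle w,z\rangle\le1$, we have $w(A)\le1/\theta_l$. Suppose that $y\in[0,1+\delta]^n$ and $y\le\mathbf 1_A+\kappa v+v'$ with $v,v'\in\mathcal Q$. Then $\nabla F\le w$ and (3) give
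$$F(y)\le2+\frac1{\theta_l}+\kappa\le\delta\Lambda(1+\kappa),\qquad\langle\nabla F(y),d\rangle\ge-\Lambda(1+\kappa)\quad(\mathbf 0\le d\le\mathbf 1). \tag{13}$$

**Part 1.** We argue by induction over the execution. The iterates and anchors lie in $\mathcal Q$ by convexity and down-closedness.

We have $\partial_i\Phi\le\Lambda m\,w_i\le Hw_i$ and $h_i\le Hw_i$. Therefore $\partial_i\Psi(x)\le0$ once $x_i\ge z_i+2\eta H$, and Algorithm 1 does not raise such a coordinate. One step adds at most $\sigma$ to a coordinate. Thus
$$x_i\le z_i+2\eta H+\sigma\le z_i+\theta_* .$$
For $i\in S$ this gives $mx_i\le2m\theta_{l+1}\le\delta$. In particular, all queries lie in the domain of $F$.

Since $Y_p(x^+)\le Y_{\bar p}(x^+)$, the definition of $R$ gives, for all $p\in\mathcal G$,
$$|\partial_iF(Y_p(x^+))|\le\begin{cases}Mw_i&i\in E\setminus R,\\a_i&i\in R.\end{cases} \tag{14}$$
Hence $|g|\le\mu w$. By Lemma 9 and (13),
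$$w(B)\le\frac{3\Lambda m}\nu=\frac\zeta{\mu\theta_{l+1}}. \tag{15}$$
Together with $w(A\cup I)\le1/\theta_{l+1}$, this yields $\|g\|_*^2\le2\mu^2/\theta_{l+1}\le H^2$. Both bounds pass to the next vector $h$ by averaging.

**Part 2.** Let $\bar x$ be the coordinate-wise maximum of the points $x^+$ in the round. Each phase adds a vector from $\sigma\mathcal Q$ after shrinking, and there are $\tau/\sigma$ phases. Hence $\langle w,\bar x\rangle\le1+\tau$.

The point $\bar Y=\mathbf 1_A+m\bar x_S$ lies in $[0,1]^n$ and dominates every $Y_{\bar p}(x^+)$ of the round. Let $R^*$ be the set of all retired coordinates, each of which is retired only once. By DR-submodularity and (3),
$$\sum_{\text{phases}}\|a\|_1\le-\langle\nabla F(\bar Y),\mathbf 1_{R^*}\rangle\le\frac{1+1/\theta_l+m(1+\tau)}\delta\le\Lambda m(1+\tau)=\zeta M .$$
Since $a_i>Mw_i$ when $i$ is retired, it follows that $w(R^*)\le\zeta$.

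**Part 3.** The coefficients $\alpha_p/\kappa$ sum to at most $\Lambda m^2$. So (13) gives $0\le\Phi\le2\Lambda^2m^3$. Retiring a set $R$ lowers $\Phi$ by at most $\Lambda m^2w(R)$. Also $\Omega(z)=0$ and $\Omega\le\eta\|h\|_*^2/2\le1$.

The sum in question telescopes, apart from the changes caused by retirement. It is therefore at most
$$2\Lambda^2m^3+\Lambda m^2\zeta+1\le4\Lambda^2m^3\le\zeta\tau .\qquad∎$$

### C.3 Proof of Lemma 14

Fix a phase and $o\in\mathcal Q$. Below, $C$ denotes constants that depend on $\delta$ but not on $\sigma$.

**The pair.** Lemma 9, applied to $o_{S\cap E}$, supplies a vector $o'$. Put $\ell=\langle w,o_{S\cap E}-o'\rangle$. By (15) and $z_i\le\theta_{l+1}$ on $B$,
$$\mu\ell\le\mu\langle w,o_B\rangle+2\zeta\le\langle g_B,o-z\rangle+3\zeta. \tag{16}$$

For $i\in A\cap E$, put $\tilde o_i=o_i\,q_{j(i)}/z_i$. Let $X(\kappa,u,v)$ be the vector with coordinates
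$$X_i=\begin{cases}\tilde o_iu_{j(i)}+(1-\tilde o_i)v_{j(i)}&i\in A\cap E,\\ \kappa x_i^+&i\in S\cap E,\\0&\text{otherwise.}\end{cases}$$
Define $J_0=F(X)$ and $J_1=F(X+o')$. The map $X$ is linear with non-negative coefficients. So $J_0$ and $J_1$ are DR-submodular, and $J_1-J_0$ is nonincreasing. The bounds in Definition 7 follow from (13) and $\nabla F\le w$. Thus $(J_0,J_1)$ is an $m$-pair, and $J_0(p)=F(Y_p(x^+))$.

**The terms of (4).** We bound them one at a time.

*(i) The comparator.* The point $X(0,\mathbf e)+o'$ lies below $o$. Rounding on $A$ and earlier retirements each remove $w$-weight at most $\zeta$ from $o$. Using $\nabla F\le w$, $\chi\le1$ and $\langle w,z_I\rangle\le\zeta$, we get
$$\chi F(o)\le\chi J_1(0,\mathbf e)+2\zeta+\langle w,o_I\rangle+\ell\le\chi J_1(0,\mathbf e)+3\zeta+\langle g_I,o-z\rangle+\ell .$$

*(ii) The candidates.* For $p\in\mathcal G_0$, the point $Y_p(x^+)$ is at most $z$ on $A$ and at most $x^+$ elsewhere. Therefore
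$$J_0(p)\le F(Y_p(x^+)\wedge x^+)+\sum_{i\in A}w_i|z_i-x_i^+|\le F(\hat y)+\zeta+\frac{\|x^+-z\|_w^2}{4\eta}.$$
Here we used $|t|\le\eta+t^2/(4\eta)$ and $\eta\,w(A)\le\zeta$.

*(iii) The large coordinates.* For an active coordinate $i$ of class $j$, we have $T_jX_i=\tilde o_i-q_j=(q_j/z_i)(o_i-z_i)$. By (5) and (14),
$$\sum_{p,j}\beta_{p,j}T_jJ_0(p)\le\langle g_A,o-z\rangle+\Lambda m\|a_A\|_1 .$$

*(iv) The small coordinates.* Concavity along $o'$ gives $\Delta(p)\le\langle\nabla F(Y_p(x^+)),o'\rangle$. Also $\nabla\Phi(x^+)=\sum_p\alpha_p\,(\nabla F(Y_p(x^+)))_{S\cap E}$. Since $\alpha_p\ge0$, (14) yields
$$\sum_p\alpha_p\Delta(p)\le\langle\nabla\Phi(x^+),o'\rangle\le\langle\nabla\Phi(x^+),o\rangle+\Lambda mM\ell+\Lambda m\|a_S\|_1 .$$

*(v) The last term.* Lemma 9 gives $-\lambda\Delta(\bar p)\le4\Lambda m\nu\le2\zeta$.

Put $\Xi=\sum_p\alpha_p\,m\,(J_0(p)-J_0(p^-))$. Combine (i)–(v) with (4), and use $1+\Lambda mM\le\mu$ together with (16). This gives
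$$\chi F(o)\le F(\hat y)+10\zeta+\langle g,o-z\rangle+\frac{\|x^+-z\|_w^2}{4\eta}+\Lambda m\|a\|_1+\langle\nabla\Phi(x^+),o\rangle-\Xi. \tag{17}$$
It remains to bound the last two terms by the progress of the phase.

**The cost of shrinking.** The function $\kappa\mapsto F(Y_{(\kappa,y)}(x))$ is concave, and $\sigma\kappa\le1/m$ on the grid. Hence
$$\Phi(x)-\Phi((1-\sigma)x)\le\sigma\sum_p\alpha_p\,m\,\big(F(Y_p(x))-F(Y_{p^-}(x))\big).$$
Both $x$ and $x^+$ lie in $(1-\sigma)x+\sigma\mathcal Q$. By (13) and $\nabla F\le w$, replacing $x$ by $x^+$ changes each value of $F$ on the right by at most $C\sigma$. So the right-hand side is at most $\sigma(\Xi+C\sigma)$.

For the quadratic part,
$$\Omega(x)-\Omega((1-\sigma)x)=\sigma\langle\nabla\Omega(x),x\rangle+\frac{\sigma^2}{2\eta}\|x\|_w^2 .$$
On the unit cube, the $i$-th partial derivative of $y\mapsto\langle\nabla\Omega(y),y\rangle$ is at most $(H+2/\eta)w_i$ in absolute value. Also $\langle w,|x^+-x|\rangle\le2\sigma$ and $\|x\|_w\le1$. Altogether,
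$$\Psi(x)-\Psi((1-\sigma)x)\le\sigma\big(\Xi+\langle\nabla\Omega(x^+),x^+\rangle+C\sigma\big). \tag{18}$$

**The gain from refilling.** We bound $\mathrm{Var}$ in Lemma 4 summand by summand. The function $\Omega$ contributes at most $\sigma/\eta$.

By the curvature bound, the summand of $\Phi$ indexed by $p$ contributes at most $\alpha_p\sigma m\Gamma$. It also contributes at most $\alpha_p(n+\Lambda(1+m))$. This follows from the telescoped bound with $d=\mathbf 1$, using $\nabla F\le w\le\mathbf 1$ at the first iterate and (13) at the last. Therefore
$$\Psi(x^+)-\Psi((1-\sigma)x)\ge\sigma\Big(\langle\nabla\Psi(x^+),o\rangle-C\sigma-C\,\frac{\min\{\Gamma,n\}}r\Big). \tag{19}$$

Subtracting (18) from (19) gives
$$\langle\nabla\Phi(x^+),o\rangle-\Xi\le\frac{\Psi(x^+)-\Psi(x)}\sigma-\langle\nabla\Omega(x^+),o-x^+\rangle+C\Big(\sigma+\frac{\min\{\Gamma,n\}}r\Big).$$
Finally,
$$\langle\nabla\Omega(x^+),o-x^+\rangle=\langle h,o-x^+\rangle+\frac{\|o-x^+\|_w^2+\|x^+-z\|_w^2-\|o-z\|_w^2}{2\eta}.$$
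Substituting the last two displays into (17) proves the lemma. ∎

### C.4 Proof of Lemma 15

Every candidate lies below some $x^+\in\mathcal Q$, so $\hat y\in\mathcal Q$. Let $o$ maximize $F$ on $\mathcal Q$.

Average Lemma 14 over the $\tau/\sigma$ phases of a round. By Lemma 13, the average of $(\Psi(x^+)-\Psi(x))/\sigma$ is at most $\zeta$, and the average of $\|a\|_1$ is at most $\sigma\zeta M/\tau$. Our remaining condition on $\sigma$ is that
$$C\sigma(1+\zeta M/\tau)\le\zeta$$
at every level. This can be arranged because $C$, $M$ and $\tau$ do not depend on $\sigma$.

Let $z^+$ and $h^+$ be the anchor and vector produced in Step 3. Convexity of the squared norm gives
$$
\begin{aligned}
\chi F(o)\le{}&F(\hat y)+12\zeta+C\,\frac{\min\{\Gamma,n\}}r+\langle h^+,o-z\rangle-\langle h,o-z^+\rangle\\
&+\frac{\|o-z\|_w^2-\|o-z^+\|_w^2}{2\eta}-\frac{\|z^+-z\|_w^2}{4\eta}.
\end{aligned}
$$
The linear terms equal
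$$\langle h^+,o-z^+\rangle-\langle h,o-z\rangle+\langle h+h^+,z^+-z\rangle .$$
The last inner product is at most $4\eta H^2+\|z^+-z\|_w^2/(4\eta)$, and $4\eta H^2\le\zeta$.

Put $\Pi(z,h)=\|o-z\|_w^2/(2\eta)-\langle h,o-z\rangle$. We obtain
$$\chi F(o)\le F(\hat y)+13\zeta+C\,\frac{\min\{\Gamma,n\}}r+\Pi(z,h)-\Pi(z^+,h^+).$$
Every $v\in\mathcal Q$ has $\|v\|_w^2\le\langle w,v\rangle\le1$. So $\Pi\le1/(2\eta)$ initially, and $\Pi\ge-2H$ always. Averaging over the $N$ rounds therefore costs at most one more $\zeta$. Since $\zeta=\delta^2$, the lemma follows. ∎

### C.5 Proof of Theorem 11

Take $\delta=1/\lceil62/\varepsilon\rceil$. The numbers of rounds, phases and grid points depend only on $\delta$. Hence there is an integer $K_0=K_0(\varepsilon)$ such that Lemma 6 followed by Algorithm 2, both with parameter $r$, makes at most $K_0r$ LMO calls and $K_0r+O_\varepsilon(\log^2(2n))$ queries. We choose $C_\varepsilon\ge2K_0$, and large enough for this query bound.

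**Case $K<K_0$.** Output a maximizer $v$ of $\langle\nabla f(\mathbf 0),\cdot\rangle$ over $\mathcal P$. Smoothness and concavity along $x^*$ give
$$f(v)\ge f(\mathbf 0)+\langle\nabla f(\mathbf 0),x^*\rangle-\frac{LD^2}2\ge\mathrm{OPT}-\frac{LD^2}2 .$$
Also $f(v)\ge0$. Thus $f(v)\ge\mathrm{OPT}-\min\{LD^2,n\,\mathrm{OPT}\}$, which implies the guarantee.

**Case $K\ge K_0$.** Put $r=\lfloor K/K_0\rfloor\ge K/(2K_0)$, and run Lemma 6. If it returns a point, output that point, which already meets the guarantee. Otherwise run Algorithm 2 and output $x=\mathcal A(\hat y)\in\mathcal P$.

If $\min\{LD^2,n\,\mathrm{OPT}\}\ge r\,\mathrm{OPT}$, the claimed lower bound is non-positive and there is nothing to prove. Otherwise $V\le4\,\mathrm{OPT}/\delta$. Multiplying Lemma 15 by $V$ gives
$$
\begin{aligned}
f(x)&\ge\chi(1-6\delta)\mathrm{OPT}-14\delta^2V-\frac Cr\min\{LD^2,\,nV\}\\
&\ge(\chi-62\delta)\,\mathrm{OPT}-\frac{8CK_0}\delta\cdot\frac{\min\{LD^2,\;n\,\mathrm{OPT}\}}K .
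\end{aligned}
$$
Since $62\delta\le\varepsilon$, taking also $C_\varepsilon\ge8CK_0/\delta$ completes the proof. ∎
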